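# A Sharp Bound on the Ambiguity of Positive Markov Routing under Unordered Sensor Activations

Claude

*Autonomous unpublished manuscript*

## Abstract

Online endpoint localization learns a Markov routing model from probes that may report only which of $n$ sensors were activated. We determine how much of the model such probes can leave undetermined when all routing probabilities are positive. If the first hops of the sources separate the sensors into $c$ groups, the routings with given activation laws form a set of dimension at most $n-c$. Memoryless forwarding attains this bound, and the routings equivalent to it are described completely in terms of Cauchy matrices. Both results hold whether paths may contain loops or are conditioned to be loopless.

Two further results concern a single source. For loopless paths and $n\ge4$, the bound is attained exactly when the activation law has product form given the number of activated sensors. Almost every routing is nevertheless determined up to time reversal, provided $n\ge5$ for loopless paths or $n\ge6$ when loops are permitted. This fails in both models for $2\le n\le4$.

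**Index Terms:** Network measurement, identifiability, co-occurrence data, Markov routing, Cauchy matrix

## I. Introduction

Sensors placed on a communication network can often tell that a message has passed without telling when. A transmission is then recorded as an unordered set of activated sensors. Rabbat, Figueiredo, and Nowak [1] fit a Markov chain to such sets in order to infer network structure. Justice and Hero [2] give each destination its own chain, estimate it recursively from probes sent between known endpoints, and use the estimate to locate suspect transmissions. Their analysis concerns convergence to fixed points of an EM algorithm. The natural improvement would be convergence to the true routing parameters.

This paper asks how far that improvement is possible for any estimator, with unlimited probes and computation. Two routings are called equivalent if every source produces the same law of the activated set under both. We assume that every source and sensor forwards with positive probability to every other sensor and to the destination. We treat both the loopless paths of [2] and unrestricted paths, which may revisit a sensor.

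One ambiguity is evident: with a single source, reversing every path leaves the activated sets unchanged. In several related problems, reversals are the only obstacle. The closest result is due to Pemmasani [3], who shows that the law of the occupation times of a finite continuous-time chain determines the chain up to finitely many reversals of blocks of states. Analogous theorems hold for matrices with equal principal minors [4], [5] and for tournaments with the same cyclic triples [6]. Gripon and Rabbat [7] study the recovery of an unweighted graph from unordered paths, but not the recovery of transition probabilities.

Sensors that report a single bit behave differently. We exhibit an $(n-1)$-parameter family of routings whose activated sets from one source are distributed exactly as if every hop were drawn independently. We then prove that no positive routing has a larger ambiguity. With several sources the sharp bound is $n-c$, where $c$ counts the groups of sensors that the sources' first hops can tell apart (Theorems 1 and 2). For loopless paths, one source, and $n\ge4$, we find every routing that attains the bound (Theorem 3). Finally, we show that the continuous ambiguity is exceptional once there are five sensors (Theorem 4).

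Two classical identities enter the construction. One gives the sum of the entries of an inverse Cauchy matrix; see [8] for its history. The other is a symmetrization argument familiar from Hall–Littlewood polynomials [9, Ch. III]. We prove the forms that we need.

Section II puts the routing model in a normal form. Section III proves the upper bound, and Section IV describes routings that attain it. Section V treats generic routings. Section VI gives an explicit example and its consequences for estimation, and Section VII lists what remains open.

## II. Routing and Measurement Model

### A. Markov Routing and Activation Laws

Different destinations have separate parameters in [2], so we fix one destination $d$. Let $\Gamma=\{1,\dots,n\}$ be the sensors and $\Sigma$ a finite set of sources. A *routing* $\theta$ consists of transition probabilities
$$\theta_{ij}>0,\qquad i\in\Sigma\cup\Gamma,\quad j\in\Gamma\cup\{d\},\quad j\ne i,$$
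with $\theta_{ii}=0$ and unit row sums. A message starts at a source and follows this chain until it reaches $d$. Let $Y\subseteq\Gamma$ be the set of sensors it visits.

In the *unrestricted model*, the activation law of a source is the law of $Y$. In the *loopless model*, it is the law of $Y$ conditioned on no sensor being visited twice. The probability of a set is then proportional to the sum over its orderings in [2, Eq. (9)], with a uniform ordering distribution. In either model, $\mathcal E(\theta)$ denotes the set of routings that have the same activation law as $\theta$ for every source.

Positivity excludes ambiguity of a trivial kind. For example, if loops are permitted and the only way forward from $s$ is $s,1,\dots,n,d$, then $Y=\Gamma$ whatever the $\binom n2$ backward probabilities are.

The set $\mathcal E(\theta)$ is semialgebraic, and dimension is meant in that sense. We use the following standard facts [10].

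- **(F1)** The dimension of a finite union is the largest of the dimensions, and dimensions add under products. A semialgebraic map with finite fibers preserves dimension. A semialgebraic subset of $\mathbb R^N$ has dimension $N$ if and only if it has an interior point; otherwise it has measure zero.
- **(F2)** If the projection of a semialgebraic set $Z\subseteq\mathbb R^N\times\mathbb R^M$ to $\mathbb R^N$ has an interior point, then $Z$ contains the graph of a real analytic map on an open box.

### B. Normal Form

Write $\mathbf 1$ and $J$ for the vector and matrix of ones, and $K_S$ for the principal submatrix of $K$ on $S$. Call a square matrix $K$ *admissible* if its off-diagonal entries are negative and $Ku>0$ for some vector $u>0$.

An admissible matrix has a positive diagonal. It factors as $\operatorname{diag}(K_{ii}u_i)(I-N)\operatorname{diag}(u)^{-1}$, where $N\ge0$ has row sums less than one. Hence $K^{-1}\ge0$, and the row and column sums of $K^{-1}$ are positive. Admissibility is an open condition, and it passes to principal submatrices and transposes.

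Fix a reference source $s_0$. For $i,j\in\Gamma$ and $s\in\Sigma$, put
$$a_j=\frac{\theta_{s_0j}}{\theta_{s_0d}},\qquad K_{ij}=\frac{\delta_{ij}-\theta_{ij}}{\theta_{id}\,a_j},\qquad r_{sj}=\frac{\theta_{sj}}{\theta_{sd}\,a_j}.\tag{1}$$
We also write $x_{ij}=-K_{ij}$ for $i\ne j$.

**Lemma 1** *The map $\theta\mapsto(K,r)$ is a bijection, rational in both directions, onto the pairs with $K$ admissible, $r>0$, and $r_{s_0j}=1$ for all $j$. Two routings are equivalent if and only if they give the same values, for all $s$ and all nonempty $S\subseteq\Gamma$, to*
$$f_s(S)=\sum_{i,j\in S}r_{si}(K_S^{-1})_{ij}\tag{2}$$
*in the unrestricted model, or to*
$$h_s(S)=\frac1{\prod_{i\in S}K_{ii}}\sum_{(i_1,\dots,i_m)}r_{si_1}x_{i_1i_2}\cdots x_{i_{m-1}i_m}\tag{3}$$
*in the loopless model. The sum in (3) is over the orderings of $S$.*

*Proof:* The unit row sums of $\theta$ give $Ka=\mathbf 1$, so $K$ is admissible. Conversely, $(K,r)$ forces
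$$a=K^{-1}\mathbf 1,\quad \theta_{id}=\frac1{K_{ii}a_i},\quad \theta_{ij}=x_{ij}\theta_{id}a_j,\quad \theta_{sd}=\frac1{1+\sum_jr_{sj}a_j},\quad \theta_{sj}=\theta_{sd}r_{sj}a_j.\tag{4}$$
These numbers are positive, have unit row sums, and satisfy (1).

By (4), the path $s,i_1,\dots,i_m,d$ has probability
$$\theta_{sd}\,r_{si_1}\frac{x_{i_1i_2}\cdots x_{i_{m-1}i_m}}{K_{i_1i_1}\cdots K_{i_mi_m}}.\tag{5}$$
Summing over all paths inside $S$ gives $f_s(S)=P_s(\emptyset\ne Y\subseteq S)/P_s(Y=\emptyset)$ in the unrestricted model. Summing over orderings gives $h_s(S)=P_s(Y=S)/P_s(Y=\emptyset)$ in the loopless model. Each family of ratios determines the corresponding law and is determined by it. ■

Both (2) and (3) equal $r_{si}/K_{ii}$ at $S=\{i\}$. Thus equivalent routings have the same $r$ and the same diagonal of $K$.

Place sensors $i$ and $j$ in the same *group* if $r_{si}=r_{sj}$ for all $s$, that is, if $\theta_{si}/\theta_{sj}$ does not depend on the source. Let $c$ be the number of groups. With one source, $c=1$. In that case (5) shows that $K^T$ describes the *reversal* of $\theta$, whose sensor sequences are those of $\theta$ read backward.

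### C. Constraints from Small Sets

In the unrestricted model, put $\phi_S=1/f_{s_0}(S)$. These numbers are positive and decrease strictly as $S$ grows. The rank-one update formula for a determinant gives
$$\det(K_S-\phi_SJ)=0.\tag{6}$$
In particular $K_{ii}=\phi_i$, and
$$(K_{ij}-\phi_{ij})(K_{ji}-\phi_{ij})=(\phi_i-\phi_{ij})(\phi_j-\phi_{ij})>0.\tag{7}$$

In the loopless model, let $H_S(x)$ be the sum in (3) for $s=s_0$. Write $x=\sigma+\alpha$, with $\sigma$ symmetric and $\alpha$ skew-symmetric. Terms of odd degree in $\alpha$ cancel between an ordering and its reverse. Therefore
$$H_{ij}(x)=2\sigma_{ij},\qquad H_{ijk}(x)=H_{ijk}(\sigma)+2q_{ijk},\tag{8}$$
where
$$q_{ijk}=\alpha_{ij}\alpha_{jk}+\alpha_{jk}\alpha_{ki}+\alpha_{ki}\alpha_{ij}
=\alpha_{jk}(\alpha_{ij}-\alpha_{ik})-\alpha_{ij}\alpha_{ik}\tag{9}$$
is symmetric in its indices.

For $S=\{i,j,k,l\}$, the coefficient of $\sigma_{ij}$ in the part of $H_S$ that is quadratic in $\alpha$ is twice
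$$\alpha_{kl}(\alpha_{ik}+\alpha_{jk}-\alpha_{il}-\alpha_{jl})-\alpha_{ik}\alpha_{jl}-\alpha_{il}\alpha_{jk}
=q_{ikl}+q_{jkl}+(\alpha_{ik}-\alpha_{jk})(\alpha_{il}-\alpha_{jl}).$$
Consequently the loopless activation law determines $\sigma$, $q$, and, for each four-element set $S$,
$$W_S=\sum_{\{i,j\}\subset S}\sigma_{ij}(\alpha_{ik}-\alpha_{jk})(\alpha_{il}-\alpha_{jl}),\qquad \{k,l\}=S\setminus\{i,j\}.\tag{10}$$

## III. Upper Bound on the Ambiguity

Activated pairs leave one unknown for each of the $\binom n2$ pairs of sensors. We show that activated triples remove all but at most $n-1$ of these.

**Lemma 2** *In either model, the admissible $m\times m$ matrices with prescribed values of $f_{s_0}(S)$, respectively $h_{s_0}(S)$, for all $1\le|S|\le3$ form a set of dimension at most $m-1$.*

*Proof:* The diagonal is prescribed. By (7) or (8), $K_{ij}$ and $K_{ji}$ determine each other. For $2\le j<k\le m$, we define a semialgebraic condition, called a *tie*, with two properties:

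- If $j,k$ are tied, then $K_{1j}$ and $K_{1k}$ determine each other.
- If they are not tied, then $K_{1j}$ and $K_{1k}$ leave at most two values for $K_{jk}$.

In the loopless model, a tie means $\alpha_{1j}=\alpha_{1k}$. Both properties follow from (8) and (9).

In the unrestricted model, put $\psi=\phi_{1jk}$ and
$$A_{ll'}=\psi+\frac{(K_{l1}-\psi)(K_{1l'}-\psi)}{\phi_1-\psi},\qquad l,l'\in\{j,k\}.$$
Taking a Schur complement in (6) gives
$$(K_{jk}-A_{jk})(K_{kj}-A_{kj})=(\phi_j-A_{jj})(\phi_k-A_{kk}).\tag{11}$$
Let $w=K_{jk}-\phi_{jk}$. By (7), $K_{kj}=\phi_{jk}+g/w$ for a prescribed $g>0$. After multiplication by $w$, equation (11) is a polynomial equation of degree at most two, with constant term $(\phi_{jk}-A_{jk})g$.

Define a tie by $A_{jk}=\phi_{jk}$. Without a tie the polynomial is nonzero, which gives the second property. With a tie, the product $(K_{j1}-\psi)(K_{1k}-\psi)$ is prescribed. Both factors are negative, which gives the first property.

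We now induct on $m$, the case $m=1$ being trivial. Split the set of matrices into finitely many pieces according to the graph of ties on $\{2,\dots,m\}$. On one piece, let $B_1,\dots,B_b$ be the components of this graph, and choose $j_l\in B_l$. Consider the map
$$K\longmapsto\big(K_{1j_1},\dots,K_{1j_b},\,K_{B_1},\dots,K_{B_b}\big).\tag{12}$$
Its value determines the first row and column through the ties. It then leaves finitely many choices for the entries between different components. So the map has finite fibers. By (F1) and induction, the piece has dimension at most
$$b+\sum_{l}(|B_l|-1)=m-1.\qquad ■$$

**Theorem 1** *In either model, every routing with $n$ sensors and $c$ groups satisfies $\dim\mathcal E(\theta)\le n-c$. If $c=n$, then $\mathcal E(\theta)=\{\theta\}$.*

*Proof:* Let $i,j$ lie in different groups, and choose $s$ with $r_{si}\ne r_{sj}$. We claim that $K_{ij}$ is constant on $\mathcal E(\theta)$.

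In the loopless model, (3) determines $x_{ij}+x_{ji}$ and $r_{si}x_{ij}+r_{sj}x_{ji}$, and hence $x_{ij}$. In the unrestricted model, put $v=K_{\{i,j\}}^{-1}\mathbf 1>0$. Then (2) determines $v_i+v_j$ and $r_{si}v_i+r_{sj}v_j$. It therefore determines $v$ and $K_{ij}=(1-K_{ii}v_i)/v_j$.

Only the principal submatrices on the groups can vary. Apply Lemma 2 to each of them and add the dimensions. If $c=n$, nothing can vary. ■

## IV. Routings of Maximal Ambiguity

### A. Memoryless Forwarding

Let $p_0,p_1,\dots,p_n$ be positive and sum to one, and write $p(S)=\sum_{i\in S}p_i$. Suppose that $s_0$ and every sensor choose the next hop from this distribution, with $0$ standing for $d$. Deleting immediate repetitions gives
$$\theta_{s_0j}=p_j,\quad\theta_{s_0d}=p_0,\quad\theta_{ij}=\frac{p_j}{1-p_i},\quad\theta_{id}=\frac{p_0}{1-p_i}.$$
Any other sources may have arbitrary positive rows. We call such a routing *memoryless*. Its normal form is $K=\operatorname{diag}(1/p_i)-J$.

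Set $\epsilon=1$ in the unrestricted model and $\epsilon=0$ in the loopless model. Partition $\Gamma$ into *blocks*, each contained in a group, and choose real numbers $t_1,\dots,t_n$. The associated *Cauchy deformation* is the matrix
$$C_{ij}=\begin{cases}1/p_i,& i=j,\\ 1/(t_i-t_j+\epsilon p_i),& i\ne j\text{ in the same block},\\ 0,&\text{otherwise},\end{cases}\tag{13}$$
where the denominators are required to be nonzero. Singleton blocks give back $\operatorname{diag}(1/p_i)$.

The following symmetrization lemma evaluates the sums over orderings that arise.

**Lemma 3** *Let the variables of a rational function $R(t)$ be partitioned into blocks, and let $\Delta=\prod(t_i-t_j)$, taken over the pairs $i<j$ in a common block. Suppose that $R$ is symmetric within each block, that $\Delta R$ is a polynomial, and that $R$ has degree at most zero in each variable. Then $R$ is constant.*

*Proof:* The polynomial $\Delta R$ is alternating within each block, so it is divisible by $\Delta$. Thus $R$ is a polynomial of degree at most zero in each variable. ■

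**Theorem 2** *Let $\theta$ be memoryless. In either model, $\mathcal E(\theta)$ consists exactly of the routings with the same $r$ and with $K=C-J$, where $C$ is a Cauchy deformation and $C-J$ is admissible. In the unrestricted model, admissibility is equivalent to $C_{ij}<1$ for all $i\ne j$. In both models,*
$$\dim\mathcal E(\theta)=n-c.$$

*Proof:* We first show that the deformations preserve the activation laws, and then that nothing else does.

*Sufficiency, unrestricted model.* The condition $C_{ij}<1$ is necessary for admissibility, so assume it. For distinct $i,j$ in a block, the numbers $1/C_{ij}$ and $1/C_{ji}$ lie outside $[0,1]$ and sum to $p_i+p_j\in(0,1)$. One of them is therefore negative. It follows that the $t_i$ in a block are distinct, and that $t_k<t_j$ implies $t_k+p_k<t_j$.

Fix $S$, and let $B$ be its intersection with a block. For $j\in B$ define
$$v_j=p_j\prod_{k\in B\setminus\{j\}}\Big(1+\frac{p_k}{t_k-t_j}\Big)>0.\tag{14}$$
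These are the coefficients in the partial fraction expansion
$$\prod_{k\in B}\Big(1-\frac{p_k}{z-t_k}\Big)=1-\sum_{j\in B}\frac{v_j}{z-t_j}.$$
Setting $z=t_i+p_i$ gives $\sum_{j\in B}C_{ij}v_j=1$ for $i\in B$. Comparing coefficients of $1/z$ at infinity gives $\sum_{j\in B}v_j=p(B)$.

Combining the blocks, we obtain $K_Sv=(1-p(S))\mathbf 1$. For $S=\Gamma$ this proves admissibility. Since $r_{sj}$ is constant on blocks, it also gives
$$f_s(S)=\frac{\sum_{j\in S}r_{sj}p_j}{1-p(S)}.\tag{15}$$
This value does not depend on the deformation.

*Sufficiency, loopless model.* Here $x_{ij}=1-1/(t_i-t_j)$ within blocks, and $x_{ij}=1$ between them. An ordering uses each pair of sensors at most once, and $r_{sj}$ is constant on blocks. So the sum in (3), as a function of $(t_i)_{i\in S}$, satisfies Lemma 3. Letting all differences $t_i-t_j$ tend to infinity in absolute value shows that its constant value is the memoryless one.

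*Necessity.* Let $K$ belong to an equivalent routing, and put $C=K+J$. Then $C_{ii}=1/p_i$, and $C_{ij}<1$ for $i\neq j$. By the proof of Theorem 1, $C_{ij}=0$ between groups. We prove three statements for distinct indices.

1. The entries $C_{ij}$ and $C_{ji}$ vanish together. If they are nonzero, the numbers $\tau_{ij}=1/C_{ij}-\epsilon p_i$ satisfy $\tau_{ij}+\tau_{ji}=0$.
2. If $C_{ij}$ and $C_{jk}$ are nonzero, so is $C_{ki}$.
3. In that case $\tau_{ij}+\tau_{jk}+\tau_{ki}=0$.

The first two statements produce the blocks. The first and third give $\tau_{ij}=t_i-t_j$ on each block, as required.

In the loopless model, (8) gives $\sigma_{ij}=1$ and $q_{ijk}=0$, so $C_{ij}=-\alpha_{ij}$. All three statements follow from skew-symmetry and (9).

In the unrestricted model, (6) and (15) give
$$\det\big(p(S)C_S-J\big)=0.\tag{16}$$
For a pair this reads
$$C_{ij}+C_{ji}=(p_i+p_j)C_{ij}C_{ji},\tag{17}$$
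which proves the first statement. As in the sufficiency argument, nonzero entries $C_{ij}$ and $C_{ji}$ have opposite signs.

Consider a triple, labeled $\{1,2,3\}$. Put
$$w=p_1+p_2+p_3,\quad \gamma_k=\frac w{p_k}-1,\quad P=(C_{23},C_{31},C_{12}),\quad Q=(C_{32},C_{13},C_{21}).$$
The determinant in (16) is
$$\gamma_1\gamma_2\gamma_3-\sum_k\gamma_k(wP_k-1)(wQ_k-1)+\prod_k(wP_k-1)+\prod_k(wQ_k-1).$$
By (17), the $k$th term of the sum is $\gamma_k+w(P_k+Q_k)$. Also $\gamma_1\gamma_2\gamma_3-\sum_k\gamma_k=2$, because $\sum_k(1+\gamma_k)^{-1}=1$. Expanding the products reduces (16) to
$$w\big(e_3(P)+e_3(Q)\big)=e_2(P)+e_2(Q),\tag{18}$$
where $e_2,e_3$ are the elementary symmetric polynomials.

If exactly one pair vanished, say $P_1=Q_1=0$, then (18) would give $P_2P_3+Q_2Q_3=0$. These two terms are nonzero and have the same sign, a contradiction. This proves the second statement.

If no pair vanishes, put $U=\sum_k1/P_k$. By (17), $\sum_k1/Q_k=2w-U$. Equation (18) becomes
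$$(w-U)\big(e_3(P)-e_3(Q)\big)=0.$$
The numbers $e_3(P)$ and $e_3(Q)$ have opposite signs, so $U=w$. This is the third statement.

*Dimension.* Take the groups as blocks. When the $t_i$ in each block are far apart, $C-J$ is close to the memoryless matrix and is therefore admissible. The matrix $C$ determines the differences of the $t_i$ within each block. This gives a family of dimension $n-c$, and Theorem 1 gives the opposite inequality. ■

With two sources, every value of $c$ from $1$ to $n$ occurs for a memoryless routing: choose the second row so that $\theta_{sj}/p_j$ takes $c$ values. Theorem 1 is therefore sharp for all $n$ and $c$.

### B. All Extremal Routings in the Loopless Model

For loopless paths from one source, maximal ambiguity can be recognized from the activation law.

**Theorem 3** *In the loopless model with one source and $n\ge4$, the following are equivalent.*

*(a) $\dim\mathcal E(\theta)=n-1$.*

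*(b) $P(Y=S)=g(|S|)\prod_{i\in S}z_i$ for all $S$, for some positive function $g$ and positive numbers $z_i$.*

*(c) All the $\sigma_{ij}$ are equal, and all the $q_{ijk}$ are equal.*

*Proof:* Singletons show that the $z_i$ in (b) must be proportional to $1/K_{ii}$. Thus (b) says that $H_S(x)$ depends only on $|S|$, and it implies (c) by (8).

For the other implications, put $u_j=\alpha_{1j}$. Equation (9) reads
$$\alpha_{jk}(u_j-u_k)=q_{1jk}+u_ju_k.\tag{19}$$

*(c) implies (a) and (b).* Let $q$ be the common value of the $q_{ijk}$. For distinct real $t_1,\dots,t_n$, define
$$\alpha_{ij}(t)=\frac{q+t_it_j}{t_i-t_j}.\tag{20}$$
We claim that every skew-symmetric $\alpha$ whose triples all have value $q$ is a limit of such matrices. We use induction on its size, the case of size one being trivial.

Partition $\{2,\dots,n\}$ according to the value of $u_j$. For a singleton class, take $t_j=u_j$. For a larger class $B$, the common value $\lambda$ satisfies $\lambda^2=-q$ by (19). By induction, approximate $\alpha_B$ by (20), perturbing the parameters so that none equals $-\lambda$. The substitution
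$$t_j\longmapsto\frac{\mu t_j-q}{t_j+\mu},\qquad \mu^2+q\ne0,$$
leaves (20) unchanged on $B$. As $\mu\to\lambda$, it sends every parameter in $B$ toward $\lambda$.

We may thus approximate $\alpha$ on every class while keeping each $t_j$ arbitrarily close to $u_j$. The entries between classes are then approximated by (19). Letting $t_1\to\infty$ approximates the first row, which proves the claim.

By Lemma 3, $H_S(\sigma+\alpha(t))$ is independent of $t$, and its value depends only on $|S|$. By continuity, $H_S(\sigma+\alpha)$ has the same value. This proves (b).

Keep the diagonal of $K$ fixed. For $t$ in a nonempty open set, $\alpha(t)$ is close enough to $\alpha$ to give an admissible matrix, and hence an equivalent routing. For fixed $t_1$ with $t_1^2+q\ne0$, the first row of (20) determines $t_2,\dots,t_n$. So $\dim\mathcal E(\theta)\ge n-1$, and Theorem 1 gives (a).

*(a) implies (c).* In the proof of Lemma 2, a tie between $j$ and $k$ forces $u_j^2=-q_{1jk}$. One of the first $b$ coordinates in (12) then takes finitely many values. Every piece with a tie therefore has dimension at most $n-2$.

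It follows that $(u_2,\dots,u_n)$ ranges over a set with an interior point on the piece without ties. Express $\alpha$ through (19). Then $q_{jkl}$ and $W_{\{1,j,k,l\}}$ are constant rational functions of $u_2,\dots,u_n$.

Both are affine in $\alpha_{jk}$, which is the only entry with a pole along $u_j=u_k$. Their coefficients of $\alpha_{jk}$ must therefore vanish when $u_j=u_k=u$. For $q_{jkl}$ this coefficient is
$$\alpha_{kl}-\alpha_{jl}=\frac{q_{1kl}-q_{1jl}}{u-u_l}.$$
Any sensor may play the role of $1$. Hence triples sharing two sensors have equal values, and all triples have one value $q$.

By (10), the coefficient in $W_{\{1,j,k,l\}}$ is
$$\sigma_{1j}(\alpha_{jl}-u_l)-\sigma_{1k}(\alpha_{kl}-u_l)+\sigma_{jl}(u_l-u_j)-\sigma_{kl}(u_l-u_k).$$
Its vanishing gives the polynomial identity
$$(\sigma_{1j}-\sigma_{1k})(q+u_l^2)=(\sigma_{jl}-\sigma_{kl})(u-u_l)^2.$$
Both differences must be zero, so all the $\sigma_{ij}$ are equal. ■

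## V. Generic Identifiability

With two or more sources, almost every routing has $c=n$ and is determined by Theorem 1. We now consider a single source, beginning with a local calculation.

**Lemma 4** *For five sensors, neither the map $\alpha\mapsto(q_{ijk})$ in ten variables nor the map $K\mapsto(\phi_S)_{1\le|S|\le3}$ in twenty-five variables has an identically zero Jacobian determinant.*

*Proof:* Take indices modulo $5$, and evaluate the first Jacobian at $\alpha_{i,i+1}=1$, $\alpha_{i,i+2}=0$. If the variations $\xi_i$ of $\alpha_{i,i+1}$ and $\eta_i$ of $\alpha_{i,i+2}$ lie in its kernel, the triples $\{i,i+1,i+3\}$ and $\{i,i+1,i+2\}$ give
$$\eta_{i+1}+\eta_{i+3}=0,\qquad \xi_i+\xi_{i+1}-2\eta_i=0.$$
Since $5$ is odd, $\eta=0$ and then $\xi=0$.

For the second map, put $z_i=1/K_{ii}$. By (5), $1/\phi_S$ is a power series in $z$ that sums over the paths inside $S$. Inclusion and exclusion isolates the paths that visit all of $S$. Dividing their sum by $\prod_{i\in S}z_i$ gives a function $\widetilde H_S$ of the $\phi_T$ with $T\subseteq S$. It is analytic in $(z,x)$ near $z=0$, and it equals $H_S(x)$ at $z=0$.

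At $z=0$, the Jacobian of $(z_i,\widetilde H_{ij},\widetilde H_{ijk})$ with respect to $(z,\sigma,\alpha)$ is block triangular. By (8), its diagonal blocks are $I$, $2I$, and twice the first Jacobian. It is thus nonsingular at some points with small positive $z$. The chain rule completes the proof. ■

**Theorem 4** *Suppose there is one source. The following hold for Lebesgue almost every routing $\theta$.*

*(a) If $2\le n\le4$, then $\mathcal E(\theta)$ has positive dimension in both models.*

*(b) In the loopless model with $n\ge5$, $\mathcal E(\theta)$ consists of $\theta$ and its reversal.*

*(c) In the unrestricted model, $\mathcal E(\theta)$ is finite for $n=5$. It consists of $\theta$ and its reversal for $n\ge6$.*

*Proof:* For $2\le n\le4$, the law is described by $2^n-1<n^2$ rational functions of $K$. Their Jacobian has maximal rank almost everywhere, and the constant rank theorem gives (a).

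For $n=5$, Lemma 4 and Sard's theorem show that almost every $K$ is mapped to a regular value of $(\phi_S)_{|S|\le3}$. Its fiber is discrete and semialgebraic, hence finite.

Suppose one of the remaining assertions fails. By (F1) and (F2), there is an analytic map $K\mapsto K'$ on an open box such that $K'$ is equivalent to $K$ and $K'\notin\{K,K^T\}$. In the loopless model, take the box in the coordinates given by the diagonal, $\sigma$, and $\alpha$. Shrink it so that the relevant Jacobian of Lemma 4 is nonsingular on every five-element set $T$.

*Loopless model.* We may also assume $\alpha_{ik}\ne\alpha_{jk}$ for all distinct $i,j,k$. We have $\sigma'=\sigma$ and $q(\alpha'_T)=q(\alpha_T)$, so
$$Dq(\alpha'_T)\,d\alpha'_T=Dq(\alpha_T)\,d\alpha_T.\tag{21}$$
The right side has rank ten. Hence $Dq(\alpha_T')$ is invertible, and $\alpha'_T$ depends only on $\alpha_T$. In particular, $\alpha'$ does not depend on $\sigma$. We may therefore compare coefficients of $\sigma_{ij}$ in (10):
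$$(\alpha'_{ik}-\alpha'_{jk})(\alpha'_{il}-\alpha'_{jl})=(\alpha_{ik}-\alpha_{jk})(\alpha_{il}-\alpha_{jl}).$$
There are at least three sensors outside $\{i,j\}$. The pairwise products of three or more nonzero numbers determine them up to a common sign. Thus
$$\alpha'_{ik}-\alpha'_{jk}=\omega_{ij}(\alpha_{ik}-\alpha_{jk}),\qquad \omega_{ij}=\pm1.$$

For fixed $k$, the differences belonging to the three sides of a triangle are nonzero. They sum to zero both with and without the signs, so the three signs agree. Hence all the $\omega_{ij}$ equal one sign $\omega$.

The skew-symmetric matrix $\beta=\alpha'-\omega\alpha$ now satisfies $\beta_{ik}=\beta_{jk}$ for distinct $i,j,k$. Then
$$\beta_{ij}=\beta_{kj}=-\beta_{jk}=-\beta_{ik}=\beta_{ki}=\beta_{ji},$$
so $\beta=0$. This gives $K'\in\{K,K^T\}$, a contradiction.

*Unrestricted model.* Apply the argument of (21) to the second map of Lemma 4. It shows that $K'_T$ depends only on $K_T$, with invertible Jacobian.

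Since $n\ge6$, the five-element sets containing $i$ and $j$ have intersection $\{i,j\}$. So $(K'_{ij},K'_{ji})$ depends only on $K_{\{i,j\}}$. The diagonal is unchanged. Hence the $2\times2$ Jacobian $D_{ij}$ of this pair with respect to $(K_{ij},K_{ji})$ is invertible.

Consider any four sensors, labeled $S=\{1,2,3,4\}$, and put $M=K_{\{1,2,3\}}$. The derivative of $-f_{s_0}(S)$ with respect to $K_{ij}$ is
$$G_{ij}=(\mathbf 1^TK_S^{-1})_i\,(K_S^{-1}\mathbf 1)_j>0.$$
Define $G'$ in the same way from $K'$. The chain rule and the rank-one form of $G'$ give
$$(G_{ij},G_{ji})=(G'_{ij},G'_{ji})D_{ij},\qquad G'_{12}G'_{23}G'_{31}=G'_{21}G'_{32}G'_{13}.\tag{22}$$

Eliminating $G'$ yields a homogeneous cubic equation for $G$ whose coefficients depend only on $M$. Fix $M$, and replace $K_S^{-1}$ by the adjugate of $K_S$. The equation becomes a polynomial identity in the other seven entries of $K_S$, so it holds for all their values. For $u,v\in\mathbb R^3$, substitute
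$$K_S=\begin{pmatrix}M&-Mv\\-u^TM&u^TMv\end{pmatrix},\qquad \operatorname{adj}K_S=\det M\begin{pmatrix}v\\1\end{pmatrix}\begin{pmatrix}u\\1\end{pmatrix}^{T}.$$
After cancelling a nonzero polynomial factor, we obtain in $\mathbb R[u,v]$ the identity
$$L_{12}L_{23}L_{31}=L_{21}L_{32}L_{13},\qquad (L_{ij},L_{ji})=(u_iv_j,\,u_jv_i)D_{ij}^{-1}.\tag{23}$$

If some $L_{ij}$ involved both monomials, it would be an irreducible quadratic. By unique factorization it would be proportional to $L_{ji}$, contrary to the invertibility of $D_{ij}$. So each $D_{ij}$ is diagonal or antidiagonal.

The three pairs in (23) have the same type. Otherwise, up to relabeling and nonzero constants, its two sides would be the different monomials $u_2^2u_3v_1^2v_3$ and $u_1^2u_3v_2^2v_3$. Hence all pairs of sensors have the same type, and by continuity the type is constant on the box. Replacing $K'$ by its transpose if necessary, we may assume that every $D_{ij}$ is diagonal.

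Fix the diagonal of $K$. Then $K'_{ij}=g_{ij}(K_{ij})$ for functions $g_{ij}$ with nonvanishing derivatives $\dot g_{ij}$. Since $G$ also has rank one, (22) gives, for distinct $i,j,k$,
$$\dot g_{ij}\dot g_{jk}\dot g_{ki}=\dot g_{ji}\dot g_{kj}\dot g_{ik}.$$
The six arguments vary independently, so each $g_{ij}$ is affine.

Finally, write $y=K_{ij}$, $z=K_{ji}$, $A=K_{ii}K_{jj}>0$, and $B=K_{ii}+K_{jj}$. Equality of $\phi_{ij}$ for the two matrices reads
$$\frac{A-g_{ij}(y)g_{ji}(z)}{B-g_{ij}(y)-g_{ji}(z)}=\frac{A-yz}{B-y-z}.$$
The polynomial $A-yz$ is irreducible, so the numerators are proportional. Their linear terms show that $g_{ij}$ and $g_{ji}$ have zero intercepts. Their constant terms then show that the numerators are equal. The denominators are therefore equal as well, and both functions are the identity. Thus $K'=K$, a contradiction. ■

## VI. An Explicit Example

Consider uniform forwarding from one source $s$ in the unrestricted model, so that $p_0=\dots=p_n=1/(n+1)$. Take a single block and $t_i=i\tau$ with $\tau>n/(n+1)$. Let $v$ be given by (14) with $B=\Gamma$. By Theorem 2 and (4), the routing
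$$\theta_{sj}=v_j,\qquad \theta_{sd}=\frac1{n+1},\qquad\theta_{ij}=\frac{v_j(1-C_{ij})}{n\,v_i},\qquad\theta_{id}=\frac1{n(n+1)v_i}\tag{24}$$
is equivalent to uniform forwarding.

As $\tau$ decreases to $n/(n+1)$, the $n-1$ probabilities $\theta_{i+1,i}$ tend to zero, while the others stay positive. By continuity, the limiting chain has the same activation law. Table I shows it for $n=3$.

**TABLE I.** A chain with the activation law of uniform forwarding on three sensors.

| From \ To | $1$ | $2$ | $3$ | $d$ |
|---|---|---|---|---|
| $s$ | $7/18$ | $2/9$ | $5/36$ | $1/4$ |
| $1$ | $0$ | $4/7$ | $3/14$ | $3/14$ |
| $2$ | $0$ | $0$ | $5/8$ | $3/8$ |
| $3$ | $2/5$ | $0$ | $0$ | $3/5$ |

Under both this chain and uniform forwarding, the sets $\emptyset$ and $\Gamma$ have probability $1/4$, and each other set has probability $1/12$.

An estimator that sees only unordered probes has the same output distribution for every member of (24). For every $n\ge2$, it therefore cannot be consistent, even up to reversal. Nor can it distinguish the complete logical topology from one that lacks $n-1$ directed links.

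The endpoint posterior of an unordered suspect depends only on the activation laws and the prior, so it is unaffected. A suspect with ordering information is affected. Give one of two equally likely destinations uniform forwarding, and give the other the routing (24) with $\tau$ near its lower limit. The ordered observation $(2,1)$ then assigns posterior probability arbitrarily close to one to the first destination. Exchanging the two routings reverses this conclusion without changing any probe law.

## VII. Summary and Future Work

For positive Markov routing, unordered probes leave at most $n-c$ parameters undetermined, and memoryless forwarding leaves exactly that many. This limits every refinement of the routing estimators of [2] that relies on unordered probes alone. The ambiguity disappears when the first hops of the sources separate all sensors.

Two questions about a single source in the unrestricted model are not settled here. For five sensors, we have shown that the generic equivalence class is finite, but not that it has two elements. We also have no counterpart of Theorem 3 that lists all routings of maximal ambiguity. It would further be useful to have bounds for a prescribed sparse topology, and to know how many probes are needed near an ambiguous routing.
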